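# A short proof of weak consistency for static forecasting of stationary and ergodic time series by local averaging and least squares estimates

Claude

*Autonomous unpublished manuscript*

**Abstract**

Felber, Jones, Kohler and Walk showed that exponentially weighted combinations of kernel, partitioning, nearest neighbor or least squares estimates converge in mean square to the conditional expectation of a square integrable response given the infinite past of a stationary and ergodic time series. We give a short, self-contained proof for the same four estimates. The assumptions are, respectively, a suitable radial kernel with shrinking bandwidths, shrinking cells, vanishing neighbor fractions with continuously distributed distances, and dense function classes. The original requirements that the partitions be nested and locally finite, and that the distance distributions be equicontinuous, are not needed.

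*AMS classification:* Primary 62G05; secondary 62G20, 62M20.

*Key words and phrases:* empirical measure, ergodic time series, exponential weights, static forecasting, weak consistency.

## 1 Introduction

Consider a stationary and ergodic time series $((X_n,Y_n))_{n\in\mathbb Z}$ with values in $\mathbb R^d\times\mathbb R$ and $\mathbf E\{Y_0^2\}<\infty$. Write $X_a^b=(X_a,\dots,X_b)$, define $Y_a^b$ likewise, and put $\mathcal D_a^b=((X_a,Y_a),\dots,(X_b,Y_b))$. In static forecasting one observes $X_0$ and $\mathcal D_{-n}^{-1}$ and wants to approximate
$$M=\mathbf E\{Y_0\mid X_{-\infty}^0,Y_{-\infty}^{-1}\}.$$
A sequence of estimates $m_n$ is called weakly consistent if
$$\mathbf E\left\{|m_n(X_0,\mathcal D_{-n}^{-1})-M|^2\right\}\to0\qquad(n\to\infty).\tag{1}$$

The problem goes back to Cover (1975). Almost surely convergent estimates were found by Ornstein (1978) for finite alphabets, and by Algoet (1992) and Morvai, Yakowitz and Györfi (1996) for bounded series. Morvai and Weiss (2011) analyzed an estimate based on recurrence times for unbounded series.

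Another approach combines ordinary regression estimates, called experts, with exponential weights. It was developed for sequential prediction by Györfi and Lugosi (2002) and, under a fourth moment condition, by Györfi and Ottucsák (2007) and Biau, Bleakley, Györfi and Ottucsák (2010). Jones, Kohler and Walk (2012) obtained (1) with localized least squares experts. Felber, Jones, Kohler and Walk (2011) obtained it with kernel, partitioning, nearest neighbor and least squares experts. Their theorem is the subject of this paper.

The proof of Felber et al. (2011), which is the only one we know, rests on eight lemmas. Five are quoted: a regret bound, two $L_2$ maximal inequalities and two differentiation theorems. Much of the remaining work arises because the point at which an expert is evaluated depends on the data, so that the ergodic theorem at a fixed point does not suffice. They therefore prove uniform convergence of each type of expert, using an ergodic theorem in Banach spaces, uniform control of nearest neighbor radii, and covering numbers.

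Our main simplification is to dispense with uniform convergence of the experts. It is enough that the exceptional null set be the same for all evaluation points. Outside a single null set the empirical distribution of the data converges weakly, and the empirical averages over the countably many partition cells converge. On each remaining sample path, convergence of the experts is a short deterministic argument. Secondly, we keep the responses truncated until the last line of the proof. The bias then concerns a bounded function, and convergence in measure replaces the $L_2$ maximal inequalities and the differentiation theorems.

This leaves three lemmas, all proved below. Beyond elementary measure theory they and the theorem use only Birkhoff's ergodic theorem, the portmanteau theorem and $L_2$ martingale convergence.

The overall plan of combining a regret bound, stationarity and approximation by a finite past is that of Jones et al. (2012) and Felber et al. (2011). The other ingredients also have precedents. Almost sure weak convergence of empirical measures is the argument of Varadarajan (1958), and weak convergence of empirical conditional distributions is used for ergodic series by, among others, Györfi, Lugosi and Udina (2006). Enclosing the nearest neighbors between two balls comes from Györfi, Udina and Walk (2008). Lemma 1 adapts the potential argument of Vovk (1990) and Kivinen and Warmuth (1999); for varying learning rates and truncation levels see Györfi and Ottucsák (2007) and Gerchinovitz (2013). Lemma 3 is classical in substance (cf. Greblicki, Krzyżak and Pawlak (1984) and Györfi et al. (2002), Chapter 24). Our proof of it combines the scheme of Stone (1977) with an easy case of Besicovitch's covering argument.

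Section 2 recalls the four estimates. The theorem is stated in Section 3 and proved in Section 4.

## 2 Definition of the estimates

The estimates are those of Felber et al. (2011), in shorter notation. We write $\|\cdot\|$ for the Euclidean norm, $S_{z,\rho}$ for the closed ball with center $z$ and radius $\rho$, and $T_b(y)=\max\{-b,\min\{y,b\}\}$. We set $0/0=0$.

An expert has a parameter $\theta=(k,r,N)\in\Theta=\mathbb N^3$. Put $\ell=(k+1)d+k$ and
$$Z_j=(X_{j-k}^j,Y_{j-k}^{j-1})\in\mathbb R^\ell,\qquad V_j=T_N(Y_j),\qquad I_n=\{-n+k,\dots,-1\}.$$
The expert $\tilde m^{(i)}_{n,\theta}$ is a regression estimate computed from the pairs $(Z_j,V_j)$, $j\in I_n$. It predicts zero if $n\le k$. For $n>k$ it is defined as follows.

For the *kernel expert*, take bandwidths $h_r>0$ and a function $H:[0,\infty)\to[0,\infty)$. For the *partitioning expert*, take finite or countable Borel partitions $\mathcal P_{k,r}$ of $\mathbb R^\ell$, and let $A_{k,r}(z)$ be the cell containing $z$. With
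$$W_r^{(1)}(z,w)=H\big(\|w-z\|^\ell/h_r^\ell\big),\qquad W_r^{(2)}(z,w)=\mathbf 1_{A_{k,r}(z)}(w),$$
these two experts are
$$\tilde m^{(i)}_{n,\theta}(z)=\frac{\sum_{j\in I_n}V_j\,W_r^{(i)}(z,Z_j)}{\sum_{j\in I_n}W_r^{(i)}(z,Z_j)}\qquad(i=1,2).$$

For the *nearest neighbor expert*, take numbers $p_r>0$. If $1\le\lfloor p_rn\rfloor\le n-k$, let $J_n(z)\subseteq I_n$ consist of the indices of the $\lfloor p_rn\rfloor$ points $Z_j$ nearest to $z$. A tie for the last place may be broken by any measurable rule, or all tied indices may be kept. Then $\tilde m^{(3)}_{n,\theta}(z)$ is the mean of the $V_j$ over $j\in J_n(z)$. For other $n$ it is zero.

For the *least squares expert*, take $L_r>0$ and bounded continuous functions $B_1,\dots,B_{K_r}$ on $\mathbb R^\ell$, which may depend on $k$ and $r$, and set
$$\mathcal F_{k,r}=\Big\{\sum_{j=1}^{K_r}a_jB_j\ :\ a\in[-L_r,L_r]^{K_r}\Big\}.$$
Then $\tilde m^{(4)}_{n,\theta}$ is any measurably chosen minimizer of $\sum_{j\in I_n}(g(Z_j)-V_j)^2$ over $g\in\mathcal F_{k,r}$.

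The experts are combined in the same way for each $i$. Fix $0<s<1/2$ and a probability distribution $(q_\theta)_{\theta\in\Theta}$ with all $q_\theta>0$. The truncated predictions and their weights are
$$\hat m^{(i)}_{n,\theta}(X_0,\mathcal D_{-n}^{-1})=T_{n^s}\big(\tilde m^{(i)}_{n,\theta}(Z_0)\big),$$
$$w^{(i)}_{n,\theta}=q_\theta\exp\left(-\frac1{8n^{2s}}\sum_{t=1}^{n-1}\Big(T_{n^s}(Y_{t-n})-\hat m^{(i)}_{t,\theta}(X_{t-n},\mathcal D_{-n}^{t-n-1})\Big)^2\right).$$
Averaging first over the experts and then over the sample size gives
$$\hat m^{(i)}_n(X_0,\mathcal D_{-n}^{-1})=\frac{\sum_\theta w^{(i)}_{n,\theta}\,\hat m^{(i)}_{n,\theta}(X_0,\mathcal D_{-n}^{-1})}{\sum_\theta w^{(i)}_{n,\theta}},\qquad m_n^{(i)}(X_0,\mathcal D_{-n}^{-1})=\frac1n\sum_{t=1}^n\hat m_t^{(i)}(X_0,\mathcal D_{-t}^{-1}).$$

## 3 Main Result

**Theorem 1.** *Suppose that $((X_n,Y_n))_{n\in\mathbb Z}$ is stationary and ergodic and that $\mathbf E\{Y_0^2\}<\infty$. Then*
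$$\mathbf E\left\{\big|m_n^{(i)}(X_0,\mathcal D_{-n}^{-1})-\mathbf E\{Y_0\mid X_{-\infty}^0,Y_{-\infty}^{-1}\}\big|^2\right\}\to0\qquad(n\to\infty)$$
*in each of the following cases.*

*a) $i=1$, $h_r\to0$, and $H$ is continuous and nonincreasing with $H(0)>0$ and $tH(t)\to0$ as $t\to\infty$.*

*b) $i=2$, and $\operatorname{diam}A_{k,r}(z)\to0$ as $r\to\infty$ for every $k$ and every $z\in\mathbb R^\ell$.*

*c) $i=3$, $p_r\to0$, and $\|(X_{-k}^0,Y_{-k}^{-1})-z\|$ has a continuous distribution function for every $k$ and every $z\in\mathbb R^\ell$.*

*d) $i=4$, and for every $k$, every probability measure $\mu$ on $\mathbb R^\ell$ and every $f\in L_2(\mu)$,*
$$\liminf_{r\to\infty}\ \inf_{g\in\mathcal F_{k,r}}\int|g-f|^2\,d\mu=0.$$

**Remarks.**

a) This contains all four parts of Theorem 1 of Felber et al. (2011). That theorem assumes in addition that the partitions in b) are nested and locally finite, that the distribution functions in c) are equicontinuous for $z$ in bounded sets, and that $K_r$ and $L_r$ in d) are unbounded.

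b) The regret bound quoted in that preprint is stated for a fixed learning rate and a fixed bounded outcome sequence. In the weights $w_{n,\theta}^{(i)}$, both the learning rate and the truncation of the earlier outcomes change with $n$. Lemma 1 below covers these weights exactly as defined.

## 4 Proofs

We state three lemmas, deduce the theorem, and then prove the lemmas. The first is deterministic and compares the combination with a single expert.

**Lemma 1.** *Let $0<b_1\le b_2\le\cdots$, $y_t\in\mathbb R$ and $e_{t,\theta}\in[-b_t,b_t]$. Let $e_t$ be the mean of $(e_{t,\theta})_{\theta\in\Theta}$ with weights proportional to*
$$q_\theta\exp\Big(-\frac1{8b_t^2}\sum_{j=1}^{t-1}(T_{b_t}(y_j)-e_{j,\theta})^2\Big).$$
*Then for all $n$ and $\theta$,*
$$\sum_{t=1}^n(T_{b_t}(y_t)-e_t)^2\le\sum_{t=1}^n(y_t-e_{t,\theta})^2+8b_n^2\ln\frac1{q_\theta}.$$

From now on we fix $i$, omit it from the notation, and make the corresponding assumptions of Theorem 1. Given $k$ and $N$, let $\mu$ be the distribution of $Z_0$ and choose a version of
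$$f(z)=\mathbf E\{V_0\mid Z_0=z\}$$
with $|f|\le N$. For $i\ne2$ let $G$ be the support of $\mu$. For $i=2$ let $G$ be the set of $z$ with $\mu(A_{k,r}(z))>0$ for all $r$. In both cases $\mu(G)=1$.

For $i=3$ we consider only those $r$ with $p_r<1$ and put
$$W_r(z,w)=\mathbf 1_{S_{z,\rho_r(z)}}(w),$$
where $\rho_r(z)$ is the smallest radius with $\mu(S_{z,\rho_r(z)})=p_r$. This radius exists by the assumption in c). It is $1$-Lipschitz in $z$ and hence measurable.

For $i\le3$ and $z\in G$ we have $\int W_r(z,\cdot)\,d\mu>0$, so we may define
$$\nu_{r,z}(dw)=\frac{W_r(z,w)\,\mu(dw)}{\int W_r(z,\cdot)\,d\mu},\qquad f_r(z)=\int f\,d\nu_{r,z}.$$
For $i=4$ let $f_r$ be an element of $\mathcal F_{k,r}$ nearest to $f$ in $L_2(\mu)$. It exists because the coefficients range over a compact cube.

**Lemma 2.** *Fix $\theta=(k,r,N)$, with $p_r<1$ if $i=3$. With probability one,*
$$\tilde m_{n,\theta}(z)\to f_r(z)\quad(n\to\infty)\qquad\text{simultaneously for all }z\in G.$$

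**Lemma 3.** *For all $k$ and $N$,*
$$\liminf_{r\to\infty}\int|f_r-f|^2\,d\mu=0.$$

### 4.1 Proof of Theorem 1

Let $\|\cdot\|_2$ be the norm of $L_2(\mathbf P)$. Write $M_t$, $\hat M_t$ and $\hat M_{t,\theta}$ for the values of $m_t$, $\hat m_t$ and $\hat m_{t,\theta}$ at $(X_0,\mathcal D_{-t}^{-1})$. Fix $\theta$ as in Lemma 2.

Apply Lemma 1 with $b_t=t^s$, $y_t=Y_t$ and $e_{t,\theta}=\hat m_{t,\theta}(X_t,\mathcal D_0^{t-1})$, so that $e_t=\hat m_t(X_t,\mathcal D_0^{t-1})$. Take expectations and use stationarity to shift the $t$-th summands to time zero. Together with convexity of the square, this yields
$$\Big\|\frac1n\sum_{t=1}^nT_{t^s}(Y_0)-M_n\Big\|_2^2\le\frac1n\sum_{t=1}^n\|T_{t^s}(Y_0)-\hat M_t\|_2^2\le\frac1n\sum_{t=1}^n\|Y_0-\hat M_{t,\theta}\|_2^2+8n^{2s-1}\ln\frac1{q_\theta}.\tag{2}$$

As $t\to\infty$ we have $T_{t^s}(Y_0)\to Y_0$ in $L_2$. The functions $\tilde m_{t,\theta}$ are bounded by a constant depending only on $\theta$, so $\hat M_{t,\theta}=\tilde m_{t,\theta}(Z_0)$ for large $t$. Since $Z_0\in G$ almost surely, Lemma 2 and bounded convergence give $\hat M_{t,\theta}\to f_r(Z_0)$ in $L_2$. Because $s<1/2$, (2) implies
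$$\limsup_{n\to\infty}\|Y_0-M_n\|_2^2\le\|Y_0-f_r(Z_0)\|_2^2.$$

Every square integrable function $U$ of $(X_{-\infty}^0,Y_{-\infty}^{-1})$ satisfies $\|Y_0-U\|_2^2=\|Y_0-M\|_2^2+\|U-M\|_2^2$. We use this on both sides, and then use that conditional expectation is a contraction:
$$\begin{aligned}\limsup_{n\to\infty}\|M_n-M\|_2&\le\|f_r(Z_0)-M\|_2\\&\le\|f_r(Z_0)-f(Z_0)\|_2+\|T_N(Y_0)-Y_0\|_2+\big\|\mathbf E\{Y_0\mid X_{-k}^0,Y_{-k}^{-1}\}-M\big\|_2.\end{aligned}$$
The left-hand side does not depend on $(k,r,N)$. By Lemma 3, taking the infimum over $r$ removes the first term on the right. The second tends to zero as $N\to\infty$. The third tends to zero as $k\to\infty$ by $L_2$ martingale convergence. □

### 4.2 Proof of Lemma 1

For $t\ge0$ and $b>0$ put
$$\Lambda_{t,\theta}(b)=\sum_{j=1}^t(T_b(y_j)-e_{j,\theta})^2,\qquad\Phi_t(b)=-8b^2\ln\sum_\theta q_\theta\exp\Big(-\frac{\Lambda_{t,\theta}(b)}{8b^2}\Big).$$
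In particular $\Phi_0=0$. The function $x\mapsto\exp(-x^2/(8b^2))$ is concave on $[-2b,2b]$. Jensen's inequality for the weights defining $e_t$ therefore gives
$$(T_{b_t}(y_t)-e_t)^2\le\Phi_t(b_t)-\Phi_{t-1}(b_t).\tag{3}$$

Let $j\le t$, so that $|e_{j,\theta}|\le b_t$. As $b$ increases from $b_t$, the point $T_b(y_j)$ can only move away from $e_{j,\theta}$, until it reaches $y_j$. Hence $\Lambda_{t,\theta}$ is nondecreasing on $[b_t,\infty)$ and is bounded there by $\sum_{j\le t}(y_j-e_{j,\theta})^2$.

Now $e^{-\Phi_t(b)}$ is the $q$-weighted power mean of order $1/(8b^2)$ of the numbers $e^{-\Lambda_{t,\theta}(b)}$. A power mean is nondecreasing in its order and in its arguments, so $\Phi_t$ is nondecreasing on $[b_t,\infty)$. In particular $\Phi_t(b_t)\le\Phi_t(b_{t+1})$. Summing (3), and then keeping a single term of the sum over $\Theta$, we obtain
$$\sum_{t=1}^n(T_{b_t}(y_t)-e_t)^2\le\Phi_n(b_n)\le\Lambda_{n,\theta}(b_n)+8b_n^2\ln\frac1{q_\theta}.$$
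The bound on $\Lambda_{n,\theta}$ finishes the proof. □

### 4.3 Proof of Lemma 2

Let $Q$ be the distribution of $(Z_0,V_0)$ on $\mathbb R^\ell\times[-N,N]$, and let $Q_n$ be the empirical distribution of $(Z_j,V_j)$, $j\in I_n$. By Birkhoff's theorem for the backward shift, each bounded Borel function $\varphi(w,v)$ satisfies almost surely
$$\int\varphi\,dQ_n\to\int\varphi\,dQ.\tag{4}$$
Apply this to a countable set that is uniformly dense in the continuous functions with compact support. If $i=2$, apply it also to the countably many functions $\mathbf 1_A(w)$ and $v\mathbf 1_A(w)$ with $A\in\mathcal P_{k,r}$.

Fix a sample path outside the resulting null set. Then $Q_n\to Q$ weakly. By the portmanteau theorem, (4) holds on this path for *every* bounded Borel function $\varphi$ that is continuous $Q$-almost everywhere. Let $z\in G$ be arbitrary.

For $i\le3$, relation (4) holds for $W_r(z,w)$ and $vW_r(z,w)$. For $i=1$ these functions are continuous, for $i=2$ they were included above, and for $i=3$ the boundary of every ball centered at $z$ is $\mu$-null. Thus
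$$\frac{\sum_{j\in I_n}V_jW_r(z,Z_j)}{\sum_{j\in I_n}W_r(z,Z_j)}\to\frac{\mathbf E\{V_0W_r(z,Z_0)\}}{\mathbf E\{W_r(z,Z_0)\}}=f_r(z).\tag{5}$$
This settles $i=1$ and $i=2$.

For $i=3$, the left-hand side of (5) is the mean of the $V_j$ over $J_n^*=\{j\in I_n:Z_j\in S_{z,\rho_r(z)}\}$, a set with $p_rn+o(n)$ elements. Given $0<\varepsilon<\min\{p_r,1-p_r\}$, choose closed balls $S^-\subset S^+$ centered at $z$ with measures $p_r-\varepsilon$ and $p_r+\varepsilon$. By (4), for large $n$ fewer than $\lfloor p_rn\rfloor$ indices have $Z_j\in S^-$, and more than $\lfloor p_rn\rfloor$ have $Z_j\in S^+$. So both $J_n(z)$ and $J_n^*$ lie between $\{j\in I_n:Z_j\in S^-\}$ and $\{j\in I_n:Z_j\in S^+\}$, and they differ in at most $2\varepsilon n+o(n)$ indices. As $\varepsilon$ is arbitrary and $|V_j|\le N$, the mean over $J_n(z)$ also tends to $f_r(z)$.

For $i=4$, write $g_a=\sum_ja_jB_j$. The empirical risk $\int(g_a(w)-v)^2\,dQ_n$ is a quadratic polynomial in $a$ whose coefficients converge by (4). It therefore converges uniformly on the cube $[-L_r,L_r]^{K_r}$ to
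$$\int(g_a(w)-v)^2\,dQ=\int|g_a-f|^2\,d\mu+\mathbf E\{(V_0-f(Z_0))^2\}.$$
Write $\tilde m_{n,\theta}=g_{a(n)}$ with $a(n)$ in the cube. For every limit point $a$ of $(a(n))_n$, the function $g_a$ is then nearest to $f$ in $\mathcal F_{k,r}$. A convex subset of $L_2(\mu)$ has at most one nearest point, so $g_a=f_r$ $\mu$-almost everywhere. By continuity, $g_a=f_r$ on all of $G$. Since the cube is compact, $g_{a(n)}(z)\to f_r(z)$. □

### 4.4 Proof of Lemma 3

For $i=4$ the assertion is the assumption in d). Let $i\le3$.

*In the first step* we show that for each $\delta>0$, as a function of $z$,
$$\nu_{r,z}(S_{z,\delta}^c)\to0\quad\text{in }\mu\text{-measure}\qquad(r\to\infty).\tag{6}$$
For $i=2,3$ and $z\in G$ the left-hand side is eventually zero, since eventually $\operatorname{diam}A_{k,r}(z)\le\delta$ or $p_r<\mu(S_{z,\delta})$, respectively.

For $i=1$ choose $c>0$ with $H(c^\ell)>0$. A bounded cube $C$ can be cut into $O(h_r^{-\ell})$ cubes of diameter at most $ch_r$. Each of them lies in $S_{z,ch_r}$ for all of its points $z$, and so contributes at most $1$ to $\int_C\mu(dz)/\mu(S_{z,ch_r})$. Hence
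$$\int_C\nu_{r,z}(S_{z,\delta}^c)\,\mu(dz)\le\frac{H(\delta^\ell h_r^{-\ell})}{H(c^\ell)}\int_C\frac{\mu(dz)}{\mu(S_{z,ch_r})}=O\big(h_r^{-\ell}H(\delta^\ell h_r^{-\ell})\big)\to0.$$
As $\mu(C)$ can be taken arbitrarily close to $1$, (6) follows.

*In the second step* we show that for all $r$, all bounded Borel functions $u\ge0$ and all $\varepsilon>0$,
$$\mu\Big\{z\in G:\int u\,d\nu_{r,z}>\varepsilon\Big\}\le\frac{3^\ell}\varepsilon\int u\,d\mu.\tag{7}$$
For $i=2$, summing over the cells gives $\iint u\,d\nu_{r,z}\,\mu(dz)=\int u\,d\mu$, and Markov's inequality applies.

For $i=1,3$, call a closed ball $S$ of positive rational radius *heavy* if $\int_Su\,d\mu>\varepsilon\mu(S)$. If $z\in G$ is not the center of a heavy ball, then by monotone limits $\int_Su\,d\mu\le\varepsilon\mu(S)$ for all open or closed balls $S$ centered at $z$. Each level set $\{w:W_r(z,w)>t\}$, $t>0$, is such a ball or is empty. Integrating over $t$ gives $\int u\,d\nu_{r,z}\le\varepsilon$.

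It therefore suffices to bound the measure of the set of centers of heavy balls. By continuity of $\mu$ from below, we may restrict the centers to a bounded cube and the radii to a finite set. Let $E$ be the resulting set of centers. Among these heavy balls select $S_1,S_2,\dots$ successively, each time taking a largest one whose center is not yet covered. The selected centers are separated by at least the smallest radius, so the process stops, and then $E$ is covered.

Suppose that $w$ lies in two selected balls, with centers $z$ and $z'$. If $\rho$ is the radius of the one selected earlier, then
$$\|z-z'\|>\rho\ge\max\{\|z-w\|,\|z'-w\|\}.$$
So $z-w$ and $z'-w$ are nonzero and form an angle greater than $\pi/3$, and the corresponding unit vectors are more than $1$ apart. A set of unit vectors with mutual distances greater than $1$ has at most $3^\ell$ elements, because the balls of radius $1/2$ around them are disjoint and lie in $S_{0,3/2}$. Thus no point lies in more than $3^\ell$ selected balls, and
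$$\mu(E)\le\sum_j\mu(S_j)\le\frac1\varepsilon\sum_j\int_{S_j}u\,d\mu\le\frac{3^\ell}\varepsilon\int u\,d\mu.$$
This proves (7).

*In the third step* we approximate $f$. Let $g$ be continuous with compact support and put $u=|f-g|$. For $z\in G$,
$$|f_r(z)-f(z)|\le\int u\,d\nu_{r,z}+\int|g(w)-g(z)|\,\nu_{r,z}(dw)+u(z).$$
The middle term tends to zero in $\mu$-measure by (6), since $g$ is bounded and uniformly continuous. By (7) and Markov's inequality,
$$\limsup_{r\to\infty}\mu\{|f_r-f|>3\varepsilon\}\le\frac{3^\ell+1}\varepsilon\int|f-g|\,d\mu.$$
Such functions $g$ are dense in $L_1(\mu)$, so $f_r\to f$ in $\mu$-measure. Since $|f_r-f|\le2N$, the convergence holds in $L_2(\mu)$. □

## References

[1] Algoet, P. (1992). Universal schemes for prediction, gambling and portfolio selection. *Ann. Probab.* **20**, pp. 901–941.

[2] Biau, G., Bleakley, K., Györfi, L., and Ottucsák, G. (2010). Nonparametric sequential prediction of time series. *J. Nonparametr. Stat.* **22**, pp. 297–317. arXiv:0801.0327.

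[3] Cover, T. (1975). Open problems in information theory. *IEEE Joint Workshop on Information Theory*, pp. 35–36. IEEE Press, New York.

[4] Felber, T., Jones, D., Kohler, M., and Walk, H. (2011). Weakly universally consistent static forecasting of stationary and ergodic time series via local averaging and least squares estimates. Preprint, Technische Universität Darmstadt, September 6, 2011. All comparisons above refer to this version.

[5] Gerchinovitz, S. (2013). Sparsity regret bounds for individual sequences in online linear regression. *J. Mach. Learn. Res.* **14**, pp. 729–769.

[6] Greblicki, W., Krzyżak, A., and Pawlak, M. (1984). Distribution-free pointwise consistency of kernel regression estimate. *Ann. Statist.* **12**, pp. 1570–1575.

[7] Györfi, L., Kohler, M., Krzyżak, A., and Walk, H. (2002). *A Distribution-Free Theory of Nonparametric Regression.* Springer, New York.

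[8] Györfi, L., and Lugosi, G. (2002). Strategies for sequential prediction of stationary time series. In *Modeling Uncertainty*, M. Dror, P. L'Ecuyer, and F. Szidarovszky, eds., pp. 225–248. Kluwer.

[9] Györfi, L., Lugosi, G., and Udina, F. (2006). Nonparametric kernel-based sequential investment strategies. *Math. Finance* **16**, pp. 337–357.

[10] Györfi, L., and Ottucsák, G. (2007). Sequential prediction of unbounded stationary time series. *IEEE Trans. Inform. Theory* **53**, pp. 1866–1872.

[11] Györfi, L., Udina, F., and Walk, H. (2008). Nonparametric nearest neighbor based empirical portfolio selection strategies. *Statistics & Decisions* **26**, pp. 145–157.

[12] Jones, D., Kohler, M., and Walk, H. (2012). Weakly universally consistent forecasting of stationary and ergodic time series. *IEEE Trans. Inform. Theory* **58**, pp. 1191–1202.

[13] Kivinen, J., and Warmuth, M. K. (1999). Averaging expert predictions. In *Computational Learning Theory (EuroCOLT '99)*, pp. 153–167. Springer.

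[14] Morvai, G., and Weiss, B. (2011). Nonparametric sequential prediction for stationary processes. *Ann. Probab.* **39**, pp. 1137–1160.

[15] Morvai, G., Yakowitz, S., and Györfi, L. (1996). Nonparametric inference for ergodic, stationary time series. *Ann. Statist.* **24**, pp. 370–379.

[16] Ornstein, D. (1978). Guessing the next output of a stationary process. *Israel J. Math.* **30**, pp. 292–296.

[17] Stone, C. J. (1977). Consistent nonparametric regression. *Ann. Statist.* **5**, pp. 595–645.

[18] Varadarajan, V. S. (1958). On the convergence of sample probability distributions. *Sankhyā* **19**, pp. 23–26.

[19] Vovk, V. (1990). Aggregating strategies. In *Proceedings of the Third Annual Workshop on Computational Learning Theory*, pp. 371–383. Morgan Kaufmann.
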